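\documentclass[a4paper]{lipics-v2021}
\usepackage{amsmath,amssymb}
\nolinenumbers
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}

\title{Rigidity and Realisation for Noise-Robust Words}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Noise-robust systems, toric words, minimal homeomorphisms, circle rotations, Hamming graphs}

\begin{document}
\maketitle

\begin{abstract}
Vahanwala recently introduced noise-robust dynamical systems, whose traces keep the same recurrent factors under vanishing noise. We ask which languages of recurrent factors these systems produce, and prove three results. (i) If the phase space has finite first Betti number, as compact manifolds and compact semi-algebraic sets do, then every non-constant noise-robust coding comes from an irrational rotation of the circle. In particular, its language has entropy zero. (ii) For systems whose cells have finitely many connected components, with no bound on the Betti number, we characterise the languages by a connectivity property of their Hamming graphs. Some of them have positive entropy. (iii) The language of a semi-analytic coding of a minimal rotation of the $d$-torus has a noise-robust model if and only if the discontinuity set meets each of its iterates in dimension at most $d-2$. This is decidable for algebraic data, and shows that no Sturmian language has a noise-robust model.
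\end{abstract}

\section{Introduction}

Colour a torus with finitely many letters and follow a point under a rotation. The colours that it visits form a \emph{toric word}. Sturmian words arise in this way, and so do, after a finite prefix, the sign descriptions of simple non-degenerate linear recurrence sequences (LRS); see \cite{almagor,berthe}. When an LRS has repeated characteristic roots, its lower-order terms act as noise, which tends to zero and yet may alter infinitely many letters.

Vahanwala \cite{vahanwala} singled out a class of systems on which such noise does little harm. A \emph{noise-robust} system is a minimal homeomorphism of a compact metric space $X$ with connected balls, together with a colouring whose boundary is disjoint from all its iterates (Def.~\ref{def:system}). Its noisy traces are almost-periodic and share one set $L_\star$ of recurrent factors. This set alone determines the prefix-independent $\omega$-regular properties that they satisfy \cite[Thm.~2, Sec.~4]{vahanwala}. We call $L_\star$ the \emph{language} of the system.

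The definition allows a great variety of spaces and maps, but the examples in \cite{vahanwala} are all rotations of a circle cut into two arcs. The first candidate in dimension two fails: if one letter occupies a disc in the torus, then the bounding circle crosses some of its iterates. This, however, is a defect of one presentation, and an automaton sees only words. The same words might come from a different, noise-robust system. We therefore ask: \emph{which languages do noise-robust systems have?} We assume throughout that at least two letters occur.

Our first result is a rigidity theorem (Thm.~\ref{thm:rigid}). If $X$ has finite first Betti number, then the system, together with its coding, factors onto a noise-robust rotation of the circle. No regularity is required of the map or of the boundary. Thus manifolds and semi-algebraic sets, of any dimension, yield no language that the circle does not. The closest earlier result is due to J\"ager and Passeggi \cite{jp}. For torus homeomorphisms homotopic to the identity, not necessarily minimal, they obtain a rotation factor from a wandering essential continuum whose iterates are ordered as under an irrational rotation. We borrow the idea of ordering lifted continua in a cyclic cover. Here, though, the continuum, the cover and the order must all be extracted from an arbitrary closed separating set in a general space. The link between bounded deviations and rotation factors appears in \cite{jt}, and connectedness of the fibres of maximal equicontinuous factors is proved in \cite{hj}.

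Our second result shows that rigidity fails on general spaces. Consider the systems in which, for each finite word, the points coded by that word form finitely many connected components. Thm.~\ref{thm:char} characterises their languages combinatorially. Roughly, one must be able to pass between any two factors of equal length by changing one letter at a time, and freezing a central window must leave boundedly many classes. The first requirement was studied by Salo \cite{salo}, who constructed a minimal subshift that satisfies it. From a uniformly recurrent language satisfying both, we build an explicit noise-robust system. We obtain, in particular, noise-robust languages of positive entropy (Cor.~\ref{cor:entropy}). For systems that satisfy neither of our two finiteness hypotheses, we prove that Salo's condition is necessary, but we do not have a characterisation.

Our third result settles the question for semi-analytic codings of minimal torus rotations, with no hypothesis on the model (Thm.~\ref{thm:toric}). The iterates of the boundary may cross, but they must not share a piece of hypersurface. The criterion is decidable for algebraic data (Cor.~\ref{cor:decide}). It shows that the language of the disc above does have a noise-robust model, although every such model has infinite first Betti number. Finally, it is observed in \cite[Sec.~5]{vahanwala} that the usual presentation of Sturmian words is not noise-robust. Our criterion shows that no other presentation is.

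\section{Noise-Robust Systems and Their Languages}

We write $\TT=\RR/\ZZ$, and $\Sigma$ for a finite alphabet with at least two letters. A homeomorphism is \emph{minimal} if all its forward orbits are dense. A \emph{factor map} is a continuous surjection that commutes with the dynamics.

\begin{definition}\label{def:system}
A \emph{coded system} $(X,T,Z,\sigma)$ consists of:
\begin{enumerate}
\item a compact metric space $X$ whose open balls are connected;
\item a minimal homeomorphism $T$ of $X$;
\item a closed nowhere dense set $Z\subseteq X$ and a surjection $\sigma:X\to\Sigma$ such that each set $U_a=\sigma^{-1}(a)\setminus Z$ is open in $X$ and dense in $\sigma^{-1}(a)$.
\end{enumerate}
It is \emph{noise-robust} if $Z\cap T^mZ=\emptyset$ for all $m\ge1$.
\end{definition}

This is \cite[Def.~1]{vahanwala}, with the open pieces that carry the same letter merged. The closures $\overline{U_a}$ cover $X$, and for $a\ne b$ we have
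\[
\overline{U_a}\cap U_b=\emptyset,\qquad \overline{U_a}\cap\overline{U_b}\subseteq Z.
\]
The union of the latter intersections is the discontinuity set of $\sigma$, and is the smallest admissible choice of $Z$. A word $y\in\Sigma^\omega$ is a \emph{noisy trace} if $\dist(T^nx,U_{y(n)})\to0$ for some $x\in X$.

The \emph{cell} of $u\in\Sigma^+$ is the open set $X_u=\bigcap_{0\le i<|u|}T^{-i}U_{u(i)}$, and the \emph{language} of the system is $L_\star=\{u\mid X_u\ne\emptyset\}$. A language is \emph{noise-robust} if it is the language of a noise-robust system, which we then call a \emph{model} of it.

A point is \emph{generic} if its two-sided orbit avoids $Z$. Generic points form a dense $G_\delta$ set. By minimality, the coding of any generic orbit is uniformly recurrent and has $L_\star$ as its set of factors.

We shall use the following standard facts \cite{auslander,nadler}.
\begin{itemize}
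\item The space $X$ is connected and locally connected. The components of its open subsets are therefore open and path-connected.
\item Since $X$ is connected, $T^m$ is minimal for every $m\ne0$. There is a $T$-invariant Borel probability measure $\mu$, and it is positive on non-empty open sets.
\item A factor map between minimal systems is \emph{semi-open}: the image of a non-empty open set has non-empty interior. Preimages of closed nowhere dense sets are thus nowhere dense.
\end{itemize}

\section{Spaces of Finite Betti Number}

Let $H^1(X)$ be the group of homotopy classes of continuous maps $X\to\TT$, that is, the first \v{C}ech cohomology group. It is torsion-free, and its rank is the first Betti number $b_1(X)$. A map to $\TT$ is null-homotopic exactly when it lifts to a continuous real function; this is the case whenever it is not onto. Every compact manifold, finite polyhedron and compact semi-algebraic set has finite $b_1$.

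\subsection{Separating sets}

For a subset $A$ of a space, write $A^+$ for its interior and $A^-$ for the complement of its closure.

\begin{lemma}\label{lem:cross}
Let $A,B$ be subsets of a connected space whose boundaries are non-empty, connected and disjoint. Then one of the four sets $A^\pm\cap B^\pm$ is empty.
\end{lemma}
\begin{proof}
There are signs $s,t$ with $\partial A\subseteq B^s$ and $\partial B\subseteq A^t$. The open set $A^{-t}\cap B^{-s}$ then equals the closed set $(A^{-t}\cup\partial A)\cap(B^{-s}\cup\partial B)$. It misses $\partial A$, so it is empty.
\end{proof}

A piece of a boundary gives a cohomology class, as follows. Let $Q\subseteq X$ be open, and let $C$ be a non-empty proper subset of $\partial Q$ that is clopen in $\partial Q$. For $0<\varepsilon<\dist(C,\partial Q\setminus C)$, put
\[
\varphi_{C,\varepsilon}(x)=\mathbf 1_Q(x)\cdot\min\bigl(1,\dist(x,C)/\varepsilon\bigr),
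\qquad f_{C,\varepsilon}=\varphi_{C,\varepsilon}\bmod 1 .
\]
The function $\varphi_{C,\varepsilon}$ is continuous except at the points of $\partial Q\setminus C$, near which it takes only the values $0$ and $1$. Hence $f_{C,\varepsilon}:X\to\TT$ is continuous. It vanishes outside the $\varepsilon$-neighbourhood of $C$, and its homotopy class does not depend on $\varepsilon$.

The next lemma is a form of the classical Phragm\'en--Brouwer property for multicoherent spaces (cf.~\cite{stone}). We include a proof because we need the loops that it produces.

\begin{lemma}\label{lem:few}
Let $(X,T,Z,\sigma)$ be a coded system with $b_1(X)<\infty$, and let $p,q$ lie in different components of $X\setminus Z$. There is an open set $Q$ containing $q$ but not $p$ such that:
\begin{enumerate}
\item $\partial Q\subseteq Z$, and $\partial Q$ lies in the closure of $Q^-$;
\item $\partial Q$ has at most $b_1(X)+1$ components;
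\item if $\partial Q$ is disconnected and $C$ is one of its components, then $f_{C,\varepsilon}$ has degree $1$ along some loop.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the component of $p$ in $X\setminus Z$, and let $Q$ be the component of $q$ in $X\setminus\overline P$. Then $\partial Q\subseteq\partial P\subseteq Z$ and $P\subseteq Q^-$, which gives (1).

Suppose that $\partial Q$ is the disjoint union of non-empty closed sets $C_0,\dots,C_m$, with $m\ge1$. For each $i$, take a ball centred in $C_i$ that misses the other $C_j$. It meets both $P$ and $Q$, so there is a path $\omega_i$ from $p$ to $q$ that misses $C_j$ for all $j\ne i$. Let $\varepsilon$ be small. Then $f_{C_j,\varepsilon}$ vanishes along $\omega_i$ for $j\neq i$, while $\varphi_{C_i,\varepsilon}$ goes continuously from $0$ to $1$ along $\omega_i$. For $1\le i,j\le m$, the degree of $f_{C_j,\varepsilon}$ along the loop $\omega_i\omega_0^{-1}$ is therefore $1$ if $i=j$, and $0$ otherwise. These $m$ classes are linearly independent, so $m\le b_1(X)$. This proves (2) and (3).
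\end{proof}

\subsection{Reduction to the circle}

We shall use the Gottschalk--Hedlund theorem \cite{gh}. It says that if $S$ is a minimal homeomorphism of a compact metric space and the Birkhoff sums of a continuous real function are uniformly bounded, then that function equals $h-h\circ S$ for some continuous real function $h$.

\begin{theorem}\label{thm:rigid}
Let $(X,T,Z,\sigma)$ be a noise-robust system with $b_1(X)<\infty$. There are an irrational $\gamma$, a noise-robust system $(\TT,\,t\mapsto t+\gamma,\,Z',\sigma')$, and a factor map $\pi:X\to\TT$ such that
\[
\sigma=\sigma'\circ\pi\quad\text{outside the nowhere dense set }\pi^{-1}(Z').
\]
The map $\pi$ has connected fibres and is not null-homotopic. The two systems have the same language, and every noisy trace of the first is a noisy trace of the second. If $Z$ has $c<\infty$ components, then $|Z'|\le c$.
\end{theorem}
\begin{proof}
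We first find a continuum in $Z$ that carries a cohomology class, and show that a power of $T$ fixes this class. The lifts of its iterates to the associated cover are linearly ordered, and this yields $\pi$. We then push the coding forward.

\medskip\noindent\emph{Step 1: a continuum that carries a class.}
Apply Lem.~\ref{lem:few} to two points of $X\setminus Z$ with different letters. The boundary $\partial Q$ is non-empty because $X$ is connected, and $\mu(\partial Q)=0$ because its iterates are disjoint. We claim that it is disconnected.

Name the sets $Q$ and $Q^-$ as $A$ and $A'$ in such a way that $\mu(A)\le\mu(A')$. Both contain $\partial Q$ in their closures. Choose $n\ge1$ such that $T^n\partial Q$ meets $A$. Then $A\cap T^nA$ and $A\cap T^nA'$ are non-empty and open, and so have positive measure. By invariance,
\begin{align*}
\mu(A'\cap T^nA)&=\mu(A)-\mu(A\cap T^nA)=\mu(A\cap T^nA')>0,\\
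\mu(A'\cap T^nA')&=\mu(A')-\mu(A\cap T^nA')\ge\mu(A\cap T^nA)>0 .
\end{align*}
All four intersections are thus non-empty. Since $\partial Q$ and $T^n\partial Q$ are disjoint, Lem.~\ref{lem:cross} proves the claim.

Fix a component $C$ of $\partial Q$, and write $\varphi=\varphi_{C,\varepsilon}$ and $f=f_{C,\varepsilon}$, with $\varepsilon$ still to be chosen. The map $f$ has degree $1$ along some loop.

\medskip\noindent\emph{Step 2: the class is periodic.}
As $H^1(X)$ is torsion-free of finite rank, $H^1(X)/3H^1(X)$ is finite, and composition with $T$ permutes it. So there is a power $S=T^\ell$, with $\ell\ge1$ independent of $\varepsilon$, such that the class of $f\circ S-f$ is divisible by $3$. Fix $\varepsilon$ so small that the open $\varepsilon$-neighbourhood $N$ of $C$ is disjoint from $S^{-1}N$. Null-homotopic maps lift to $\RR$ and can be divided by $3$, so
\[
f\circ S-f=3\eta
\]
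for a continuous map $\eta:X\to\TT$.

The points $0,\frac13,\frac23$ cut $\TT$ into three closed arcs. The set $N$ is connected, being a union of balls centred on $C$. On $N$, the map $3\eta$ has the continuous lift $-\varphi$, with values in $[-1,0]$. Hence $\eta(N)$ lies in one of the three arcs. The same holds for $\eta(S^{-1}N)$, and everywhere else $3\eta=0$. So $\eta$ is not onto, and is null-homotopic. It follows that $f\circ S-f$ lifts to a continuous function $\psi:X\to\RR$.

\medskip\noindent\emph{Step 3: the factor map.}
Consider the covering space
\[
\tilde X=\{(x,t)\in X\times\RR\mid f(x)=t\bmod1\}.
\]
It is connected, because $f$ has degree $1$ along a loop. The commuting homeomorphisms $D(x,t)=(x,t+1)$ and $\tilde S(x,t)=(Sx,t+\psi(x))$ generate a group $\Gamma$. Each $\Gamma$-orbit is the full preimage of an $S$-orbit, and is therefore dense.

Let $E$ be the closure of $\{t>0\}$ in $\tilde X$. We claim that $\partial E=C\times\{0\}$. Only points with $t=0$ can lie in $\partial E$. On $X\setminus C$, the map $f$ has the continuous lift $\varphi-\mathbf 1_Q$, with values in $(-1,0]$. So if $(x,0)\in\tilde X$ and $x\notin C$, then $t\le0$ near $(x,0)$, and $(x,0)\notin E$. If instead $x\in C$, then $(x,0)$ is a limit of points $(x',\varphi(x'))\in E$ with $x'\in Q$, and also of points $(x',0)\notin E$ with $x'\in Q^-$. This proves the claim.

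Let $g\in\Gamma$ be different from the identity. By noise-robustness, $\partial E$ and $g\,\partial E$ are disjoint. Since $g$ changes $t$ by a bounded amount, $E$ and $gE$ have common interior points and common exterior points. Each is the closure of its interior, so Lem.~\ref{lem:cross} gives
\begin{equation}\label{eq:nested}
E\subseteq gE\quad\text{or}\quad gE\subseteq E.
\end{equation}

Put $\psi_n=\sum_{i<n}\psi\circ S^i$. Suppose that $\max\psi_n-\min\psi_n>3$, and take an integer $k$ with $\min\psi_n<k-1$ and $k+1<\max\psi_n$. Then $g=D^{-k}\tilde S^n$ sends some point with $t\in[-1,0)$ into $\{t>0\}$, and some point with $t\in(0,1]$ into $\{t<0\}$. This contradicts \eqref{eq:nested}. Hence $|\psi_n-n\rho|\le3$ for all $n$, where $\rho=\int\psi\,d\mu$.

The Gottschalk--Hedlund theorem gives $\psi-\rho=h-h\circ S$. Define $\Pi(x,t)=t+h(x)$, adding a constant to $h$ so that $\inf_E\Pi=0$. Then
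\[
\Pi\circ\tilde S=\Pi+\rho,\qquad \Pi\circ D=\Pi+1 .
\]
The function $\Pi$ descends to the map $\pi=f+h\bmod1$ on $X$. This map is homotopic to $f$, so it is not null-homotopic, and it is onto. As $\pi\circ S=\pi+\rho$ and $S$ is minimal, $\rho$ is irrational. The continuous map $\pi\circ T-\pi$ is $S$-invariant, and hence equal to a constant $\gamma$. Since $\ell\gamma=\rho\bmod1$, this constant is irrational too.

\medskip\noindent\emph{Step 4: the fibres.}
We claim that $\{\Pi>0\}\subseteq E$. Suppose that $z\notin E$ and $\Pi(z)>0$. Take $z'\in E$ with $\Pi(z')<\Pi(z)$, and then $g\in\Gamma$ with $gz'$ so close to $z$ that $gz'\notin E$ and $\Pi(gz')>\Pi(z')$. By \eqref{eq:nested}, $E\subseteq gE$. But $g$ adds a positive constant to $\Pi$, so $\inf_{gE}\Pi>\inf_E\Pi$, a contradiction.

For $r=n\rho+k$ in the dense subgroup $\Lambda=\ZZ\rho+\ZZ$, put $E_r=\tilde S^nD^kE$. We have
\[
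\{\Pi>r\}\subseteq E_r\subseteq\{\Pi\ge r\},
\]
and $\partial E_r$ is connected and projects onto $S^nC$. For $r<r'$ in $\Lambda$, the compact set $B_{r,r'}=E_r\setminus\intr E_{r'}$ contains $\{r<\Pi<r'\}$ and is contained in $\{r\le\Pi\le r'\}$. Its boundary lies in $\partial E_r\cup\partial E_{r'}$. We draw two conclusions.

First, \emph{the fibres of $\pi$ are connected}. The space $\tilde X$ is the union of $B_{r,r'}$ and the two disjoint closed sets $\tilde X\setminus\intr E_r$ and $E_{r'}$. These meet $B_{r,r'}$ in the connected sets $\partial E_r$ and $\partial E_{r'}$. Every continuous map $B_{r,r'}\to\{0,1\}$ therefore extends to $\tilde X$, and is constant. So $B_{r,r'}$ is a continuum. Each level set of $\Pi$ is a decreasing intersection of such continua, and the fibres of $\pi$ are the projections of the level sets.

Second, \emph{$\pi$ is constant on every connected subset $K$ of $Z$}. Otherwise, we can choose $r<r'$ in $\Lambda\setminus\ZZ$ such that the projection of $B_{r,r'}$ to $X$ contains one point of $K$ and omits another. Then $K$ meets the boundary of this projection. The covering map is open, so that boundary lies in $S^nC\cup S^{n'}C$ for some $n,n'\ne0$. These sets are disjoint from $Z$, a contradiction.

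\medskip\noindent\emph{Step 5: the coding.}
Let $V$ and $V'$ be components of $U_a$ and $U_b$, with $a\ne b$. By Lem.~\ref{lem:few}, some open set contains $V'$, misses $V$, and has a boundary consisting of finitely many connected subsets of $Z$. By Step 4, this boundary has finite image under $\pi$, and it meets every fibre that meets both $V$ and $V'$. So $\pi(V)\cap\pi(V')$ is finite.

Let $O_a$ be the union of the sets $\intr\pi(V)$, over the components $V$ of $U_a$, and let $K_a=\pi(\overline{U_a})$. By the previous paragraph, the open sets $O_a$ are pairwise disjoint. By semi-openness, $K_a=\overline{O_a}$. The sets $K_a$ cover $\TT$, and the closed set $Z'=\bigcup_{a\ne b}K_a\cap K_b$ misses the dense set $\bigcup_aO_a$. Let $\sigma'(t)$ be any letter $a$ with $t\in K_a$. This defines a coded system on $\TT$, and $\sigma=\sigma'\circ\pi$ outside $\pi^{-1}(Z')$.

To prove that it is noise-robust, call $x\in X$ \emph{open} if $\pi$ maps every neighbourhood of $x$ onto a neighbourhood of $\pi(x)$. The set of open points is $T$-invariant, and we claim that it meets every fibre $\pi^{-1}(t)$. The fibre has empty interior, so it is covered by the closures of $\pi^{-1}((t-\frac14,t))$ and $\pi^{-1}((t,t+\frac14))$. It meets both, by compactness and surjectivity. Being connected, it contains a point $x$ common to both. The image of a small ball around $x$ is then a short arc with points on both sides of $t$, so $x$ is open.

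If $x$ is open and $\pi(x)\in K_a$, then $x\in\overline{U_a}$. Indeed, otherwise $\bigcup_{b\ne a}K_b$ would be a neighbourhood of $\pi(x)$ that misses $O_a$. Thus every open point over $Z'$ lies in $Z$. Now suppose that $t$ and $t+m\gamma$ both lie in $Z'$. For an open point $x$ over $t$, both $x$ and $T^mx$ lie in $Z$, and so $m=0$. This proves noise-robustness. It also shows that $Z'\subseteq\pi(Z)$, whence $|Z'|\le c$ by Step 4.

Finally, by Baire's theorem some orbit avoids $Z\cup\pi^{-1}(Z')$. This orbit and its image are generic and have the same coding, so the two languages agree. The assertion about noisy traces follows from the uniform continuity of $\pi$.
\end{proof}

The \emph{entropy} of a language $L$ is $\limsup_n\frac1n\log|L\cap\Sigma^n|$.

\begin{corollary}\label{cor:tame}
Let $T$ be a minimal homeomorphism of a compact metric space $X$ with connected balls and $b_1(X)<\infty$.
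\begin{enumerate}
\item The map $T$ has a noise-robust coding with at least two letters if and only if it factors onto an irrational rotation of the circle. It has none if $b_1(X)=0$.
\item The language of any such coding has entropy zero. If $Z$ has $c<\infty$ components, the language has at most $cn$ words of length $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given a rotation factor, pulling back two open semicircles gives a noise-robust coding. The rest of (1) is contained in Thm.~\ref{thm:rigid}.

For (2), we pass to the circle. If $|Z'|\le c$, then $n$ iterates of $Z'$ cut $\TT$ into at most $cn$ arcs. In general, $Z'$ has Lebesgue measure zero, since its iterates are disjoint. Given $0<\varepsilon<1$, cover $Z'$ by a finite union $W$ of open arcs of total length less than $\varepsilon$, and let $\delta=\dist(Z',\TT\setminus W)$. For large $n$, every orbit segment of length $n$ visits $W$ at most $\varepsilon n$ times. All points at distance less than $\delta$ from $t$ receive the same letter as $t$ at the times when the orbit of $t$ is outside $W$. So there are at most $\lceil1/\delta\rceil\,|\Sigma|^{\varepsilon n}$ words of length $n$.
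\end{proof}

\section{A Combinatorial Characterisation}

We now allow the Betti number to be infinite. A coded system has \emph{finite type} if each of its cells has finitely many components. A language is \emph{uniformly recurrent} if it is the set of non-empty factors of a uniformly recurrent word.

For a language $L$ and integers $0\le k\le n$ with $n\ge 1$, we define a graph $G_L(n,k)$. Its vertices are the words of $L$ of length $2n$, with positions numbered $-n,\dots,n-1$. Two words are adjacent if they differ in exactly one position, and that position lies outside $[-k,k)$.

\begin{definition}
The language $L$ is \emph{supple} if $G_L(n,0)$ is connected for all $n$ and, for each fixed $k$, the number of components of $G_L(n,k)$ is bounded independently of $n$.
\end{definition}

\begin{theorem}\label{thm:char}
Let $L\subseteq\Sigma^+$ be a language in which every letter occurs. Then $L$ has a noise-robust model of finite type if and only if it is uniformly recurrent and supple.
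\end{theorem}

\subsection{From systems to languages}

We prove necessity under a weaker hypothesis than noise-robustness, which will later supply examples. Let $Z_n$ be the set of points $x$ such that $T^ix\in Z$ for at least two indices $i\in[-n,n)$.

\begin{lemma}\label{lem:necessary}
Let $L$ be the language of a coded system. Suppose that $V\setminus Z_n$ is connected for every $n$ and every connected open set $V$. Then all the graphs $G_L(n,0)$ are connected. If the system also has finite type, then $L$ is supple.
\end{lemma}
\begin{proof}
For a word $v$ of length $2n$, let $X^v=T^nX_v$ be the set of points whose orbit reads $v$ on $[-n,n)$. Let $V=X$ if $k=0$. Otherwise, let $V$ be a component of some $X^u$ with $|u|=2k$. Consider the words $v$ of length $2n$ such that $X^v$ meets $V$. They all agree on $[-k,k)$.

The closures of these sets $X^v$ cover $V$, and each meets the connected set $V\setminus Z_n$. Any two of the words are therefore linked by a chain in which consecutive words $v,v'$ admit a point $x\in(\overline{X^v}\cap\overline{X^{v'}})\setminus Z_n$. If $v(i)\ne v'(i)$, then $T^ix\in Z$, and this happens for at most one $i$. So all these words lie in one component of $G_L(n,k)$. Every vertex arises from some $V$, and the number of choices of $V$ does not depend on $n$.
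\end{proof}

In a noise-robust system every $Z_n$ is empty, so the lemma proves one direction of Thm.~\ref{thm:char}. It also shows that the graphs $G_L(n,0)$ are connected for \emph{every} noise-robust language.

\subsection{From languages to systems}

Let $L$ be uniformly recurrent and supple. Let $Y\subseteq\Sigma^\ZZ$ be the minimal subshift with language $L$, and let $S$ be the left shift. A \emph{flip at $i$} is a pair of points of $Y$ that differ at position $i$ and nowhere else.

We shall take one copy of $\TT^3$ for each point of $Y$ and, for each flip at $i$, glue the two copies along a curve that depends on $i$. The curves will be disjoint, which gives noise-robustness. They will become dense as $|i|$ grows, which gives local connectedness.

\begin{lemma}\label{lem:blocks}
For each $k\ge0$, there is a finite partition of $Y$ into clopen sets, called \emph{$k$-blocks}, with the following properties. The points of a block agree on $[-k,k)$. Whenever a block is split into two non-empty clopen sets, some flip joins them. The only $0$-block is $Y$.
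\end{lemma}
\begin{proof}
Deleting the two outer letters maps the vertices of $G_L(n+1,k)$ onto those of $G_L(n,k)$, and sends adjacent words to adjacent or equal words. It induces a surjection on components, which by suppleness is a bijection for all $n$ from some $n_0$ on. Group the points of $Y$ according to the component of their central word of length $2n_0$. For every $n\ge n_0$, the central words of length $2n$ of a block then form a component of $G_L(n,k)$.

A clopen splitting of a block is determined by the letters in some window $[-m,m)$. For every large $n$, an edge of $G_L(n,k)$ joins the two parts, and the position that it changes lies in $[-m,m)$. Extend the two ends of each such edge to points of $Y$. Along a subsequence, the position is constant and both points converge. The limit is the required flip.
\end{proof}

For the curves we use a skew product of the kind studied by Furstenberg \cite{furstenberg}, and the following classical criterion \cite{furstenberg,parry}. Let $F$ be a minimal homeomorphism of a compact metric space $M$, and let $\phi:M\to\TT$ be continuous. Then $(x,t)\mapsto(Fx,t+\phi(x))$ is minimal, unless $j\phi=h\circ F-h$ for some integer $j\ne0$ and some continuous $h:M\to\TT$.

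\begin{lemma}\label{lem:curves}
There are a diffeomorphism $R$ of $\TT^3$ and a smooth closed curve $J\subseteq\TT^3$ such that:
\begin{enumerate}
\item the curves $R^iJ$, for $i\in\ZZ$, are pairwise disjoint;
\item every non-empty open set meets all but finitely many of them;
\item the map $S\times R$ is minimal on $Y\times\TT^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The continuous eigenvalues of $S$, viewed as elements of $\TT$, form a countable group. Choose $\gamma$ such that no non-zero multiple of $\gamma$ belongs to it. In particular, $\gamma$ is irrational. Put $J=\TT\times\{0\}\times\{0\}$ and
\[
R(r,s,t)=(r+3\gamma,\ s+2r+3\gamma,\ t+s+r+\gamma).
\]
This is the effect of $n\mapsto n+1$ on the coefficients of $\gamma n^3+rn^2+sn+t$. Hence
\[
R^i(r,0,0)=(r+3i\gamma,\ 2ir+3i^2\gamma,\ i^2r+i^3\gamma).
\]
Taking $i$ times the second coordinate minus twice the third gives $i^3\gamma$. So this point can lie in $J$ only if $i=0$, which proves (1).

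The character with frequency $(a,b,c)\ne0$ has mean zero along $R^iJ$ unless $a+2bi+ci^2=0$, and this holds for at most two values of $i$. The uniform measures on the curves therefore converge weakly to Haar measure as $|i|\to\infty$. This proves (2).

For (3), adjoin the coordinates $r,s,t$ to $Y$ one at a time. The first extension is minimal by the choice of $\gamma$. Suppose that $j\phi=h\circ F-h$ at the second or third stage, with $j\ne0$. For $y\in Y$, let $e(y)$ be the degree of $h(y,\cdot)$ in the last circle coordinate adjoined so far. The function $e$ is continuous, and hence bounded. Comparing degrees gives $e(Sy)-e(y)=2j$ for all $y$ at the second stage, and $e(Sy)-e(y)=j$ at the third. Both are impossible.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:char}]
It remains to construct a model of $L$. In $Y\times\TT^3$, identify $(y,w)$ with $(y',w)$ whenever $(y,y')$ is a flip at some $i$ with $R^iw\in J$. Each $w$ has at most one such $i$. Together with equality, this is therefore an equivalence relation with finite classes, and it is invariant under $S\times R$ and its inverse.

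The relation is closed. Indeed, take a convergent sequence of identified pairs. Along a subsequence, either the position $i$ is constant, and the limit pair is identified, or $|i|\to\infty$, and the two limits coincide. The quotient $X$ is thus compact and metrisable, and the quotient map $q$ is closed. The map $S\times R$ induces a minimal homeomorphism $T$ of $X$.

All the connectedness that we need comes from the following claim.
\begin{quote}
$(*)$ If $B$ is a $k$-block, and $O\subseteq\TT^3$ is connected and meets $R^{-i}J$ for every $i\notin[-k,k)$, then $q(B\times O)$ is connected.
\end{quote}
Let $\chi:q(B\times O)\to\{0,1\}$ be continuous. Since $O$ is connected, $\chi(q(y,w))$ is a continuous function of $y$ alone. If it is not constant, Lem.~\ref{lem:blocks} gives a flip $(y,y')$ in $B$ on which it takes both values. The position $i$ of the flip lies outside $[-k,k)$, so there is $w\in O\cap R^{-i}J$. But then $q(y,w)=q(y',w)$, a contradiction.

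Taking $k=0$ and $O=\TT^3$ shows that $X$ is connected. Next, let $U$ be an open neighbourhood of $x\in X$, and write $q^{-1}(x)=\{y_1,\dots,y_m\}\times\{w\}$. There is an open ball $O$ around $w$ such that, for all large $k$, the $k$-blocks $B_j\ni y_j$ satisfy $q(B_j\times O)\subseteq U$. By Lem.~\ref{lem:curves}(2), we can take $k$ so large that $(*)$ applies. The sets $q(B_j\times O)$ are then connected and contain $x$. Their union is a neighbourhood of $x$, because $q$ is closed. So $X$ is locally connected.

Take any compatible metric on $X$, and redefine the distance between two points as the infimum of the diameters of the connected sets that contain both (the Mazurkiewicz metric). By local connectedness, the topology is unchanged. The new open ball of radius $r$ around $x$ is the union of the connected sets that contain $x$ and have old diameter less than $r$. It is therefore connected.

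Let $Z=q(Y\times J)$, and let $\sigma(x)=y(0)$ for a chosen representative $(y,w)$ of $x$. The set $\{y\mid y(0)=a\}\times(\TT^3\setminus J)$ is open, is a union of equivalence classes, and is dense in $\{y\mid y(0)=a\}\times\TT^3$. Its image is $U_a$, so we have a coded system. It is noise-robust by Lem.~\ref{lem:curves}(1).

Finally, let $u$ be a word of length $k$, and let $[u]\subseteq Y$ be the set of points that read $u$ on $[0,k)$. Then
\[
X_u=q([u]\times O),\qquad\text{where } O=\TT^3\setminus\bigcup_{0\le i<k}R^{-i}J .
\]
So $X_u\ne\emptyset$ exactly when $u\in L$. The set $O$ is connected, being the complement of finitely many smooth curves in a connected $3$-manifold, and it contains all the other curves $R^{-i}J$. Since $[u]$ is a finite union of $k$-blocks, $(*)$ shows that $X_u$ has finitely many components.
\end{proof}

\subsection{Analytic codings}

A coding of a compact real-analytic manifold is \emph{semi-analytic} if the sets $U_a$ are locally defined by Boolean combinations of analytic inequalities. On a torus, this covers semi-algebraic sets, as well as polytopes and round balls in angular coordinates. Semi-analytic sets are preserved by Boolean operations and analytic diffeomorphisms. In a compact manifold they have finitely many components, and any finite family of them has a common stratification into analytic submanifolds \cite{bm}. We put $\dim\emptyset=-1$.

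\begin{proposition}\label{prop:analytic}
Let $T$ be a minimal analytic diffeomorphism of a compact connected $d$-manifold, with a semi-analytic coding. If $\dim(Z\cap T^mZ)\le d-2$ for all $m\ge1$, then the language has a noise-robust model of finite type.
\end{proposition}
\begin{proof}
The cells are semi-analytic, so the system has finite type. Each $Z_n$ has dimension at most $d-2$, and such a set cannot disconnect a connected $d$-manifold \cite[Chap.~IV]{hw}. Apply Lem.~\ref{lem:necessary} and Thm.~\ref{thm:char}.
\end{proof}

The hypothesis holds whenever $Z$ is a compact connected analytic hypersurface. For $Z\cap T^mZ$ is then an analytic subset of $Z$, and if it had dimension $d-1$ it would equal $Z$. This would give $T^{-m}Z\subseteq Z$, contrary to the minimality of $T^{-m}$.

\begin{corollary}\label{cor:entropy}
There is a binary noise-robust language of positive entropy.
\end{corollary}
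\begin{proof}
Herman \cite{herman} constructed a minimal real-analytic diffeomorphism $T$ of a compact connected $4$-manifold with positive topological entropy. Fix $\varepsilon>0$ such that the largest size $s(n)$ of an $(n,\varepsilon)$-separated set has positive exponential growth rate. Cover the manifold by finitely many coordinate balls of diameter less than $\varepsilon$, each bounded by an analytic sphere. The indicator function of the $j$-th ball is a coding, and its language $L_j$ is noise-robust by the preceding remark.

A separated set can be perturbed so that its points are generic for all these codings. Two points whose first $n$ letters agree in every coding stay $\varepsilon$-close for $n$ steps. Hence $s(n)\le\prod_j|L_j\cap\{0,1\}^n|$, and some $L_j$ has positive entropy.
\end{proof}

\section{The Toric Case}

In this section, $Tz=z+\gamma$ is a minimal rotation of $\TT^d$, the coding $\sigma$ is semi-analytic, and $Z$ is its discontinuity set. Let $L$ be the language of this system, and let
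\[
H=\{h\in\TT^d\mid \overline{U_a}+h=\overline{U_a}\text{ for all }a\}
\]
be its group of symmetries. This is a proper closed subgroup, so $\dim H\le d-1$. The sets $Z$ and $U_a$ are $H$-invariant, and we also view them as subsets of $\TT^d/H$. We first show that every model of $L$ remembers the torus.

\begin{lemma}\label{lem:factor}
If $(X',T',Z',\sigma')$ is a noise-robust model of $L$, then there is a factor map $\pi:X'\to\TT^d/H$ such that $\pi(U'_a)\subseteq\overline{U_a}$ for all $a$.
\end{lemma}
\begin{proof}
Let $Y$ be the subshift with language $L$. Call $y\in Y$ an \emph{itinerary} of $z\in\TT^d$ if $T^nz\in\overline{U_{y(n)}}$ for all $n\in\ZZ$, and define itineraries in $X'$ in the same way. Both relations are closed. Generic points are dense, and their codings are dense in $Y$. By compactness, in either system every point has an itinerary, and every $y\in Y$ is the itinerary of a point.

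Suppose that $z,z'\in\TT^d$ have itineraries that differ in finitely many positions. For large $n$, if $z+n\gamma\in U_a$, then $z'+n\gamma\in\overline{U_a}$. By minimality, $\overline{U_a}+(z'-z)\subseteq\overline{U_a}$. Exchanging $z$ and $z'$, we find that $z'-z\in H$.

By noise-robustness, two itineraries of a point $x\in X'$ differ in at most one position. We may therefore put $\pi(x)=z+H$, for any $z$ that shares an itinerary with $x$. This map has a compact graph, so it is continuous. It commutes with the dynamics, and is onto by minimality. If $x\in U'_a$, then its itineraries have the letter $a$ at position $0$, so $\pi(x)\in\overline{U_a}$.
\end{proof}

\begin{theorem}\label{thm:toric}
Let $L$ be the language of a semi-analytic coding of a minimal rotation $T$ of $\TT^d$, with discontinuity set $Z$ and symmetry group $H$. Then $L$ is noise-robust if and only if
\begin{equation}\label{eq:codim}
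\dim(Z\cap T^mZ)\le d-2\quad\text{for all }m\ge1 .
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item $L$ has a noise-robust model with finite first Betti number;
\item condition \eqref{eq:codim} holds and $\dim H=d-1$;
\item the given system on $\TT^d$ is itself noise-robust.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{eq:codim} is sufficient by Prop.~\ref{prop:analytic}. Suppose that it fails for some $m$, and that $L$ nevertheless has a noise-robust model $(X',T',Z',\sigma')$. Let $\pi$ be given by Lem.~\ref{lem:factor}.

As $Z$ is nowhere dense, both $Z\cap T^{-m}Z$ and $Z\cup T^{-m}Z$ have dimension $d-1$. By stratification, there is a point $z_0$ of the intersection near which the union is a smooth hypersurface. Choose an open neighbourhood $\Omega$ of $z_0$ that this hypersurface divides into two connected sides. The pair $(\sigma,\sigma\circ T^m)$ has a constant value $(a,c)$ on one side, and a constant value $(b,e)$ on the other. Since $z_0$ and $T^mz_0$ are discontinuities of $\sigma$, we have $a\ne b$ and $c\ne e$. We now regard $z_0$ and $\Omega$ as lying in $\TT^d/H$, with a translation-invariant metric.

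Take a small ball $B_0\subseteq X'$. Its image has small diameter and, by semi-openness, non-empty interior. The rotation is minimal and preserves diameters. So there is an iterate $B$ of $B_0$ such that $\pi(B)$ is a neighbourhood of $z_0$ contained in $\Omega$.

The points that are generic in $X'$ and have generic image are dense, and $\pi$ preserves their codings. On those that lie in $B$, the pair $(\sigma',\sigma'\circ T'^m)$ takes both values $(a,c)$ and $(b,e)$, and no others. The connected set $B$ is thus covered by the two closed sets
\[
\overline{U'_a}\cap T'^{-m}\overline{U'_c}\qquad\text{and}\qquad\overline{U'_b}\cap T'^{-m}\overline{U'_e},
\]
and meets both. They therefore have a common point. It lies in $Z'\cap T'^{-m}Z'$, a contradiction.

Now assume (1). We have just shown that \eqref{eq:codim} holds. By Thm.~\ref{thm:rigid} and Lem.~\ref{lem:factor}, the rotation of $\TT^d/H$ is a factor of a circle rotation. A factor map between minimal rotations is a continuous homomorphism followed by a translation. So $\dim(\TT^d/H)\le1$, which gives (2). Under (2), the set $Z\cap T^mZ$ is a union of cosets of $H$ and has dimension at most $d-2$. It is therefore empty, which gives (3). Finally, (3) implies (1) because $b_1(\TT^d)=d$.
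\end{proof}

For effectiveness, identify $\TT^d$ with a product of unit circles in $\mathbb C^d$, so that $T$ is coordinatewise multiplication by a vector $\lambda$.

\begin{corollary}\label{cor:decide}
Given a minimal rotation with algebraic $\lambda$, and a coding whose sets $U_a$ are semi-algebraic with algebraic coefficients, we can decide whether the language is noise-robust. We can also decide whether the system itself is noise-robust.
\end{corollary}
\begin{proof}
By quantifier elimination, we can compute $\dim H$, and $\dim(Z\cap T^mZ)$ for any given $m$. By Thm.~\ref{thm:toric}, it suffices to bound the values of $m$ that violate \eqref{eq:codim}.

Multiply together those polynomials in the descriptions of the sets $U_a$ that do not vanish identically on the torus. This gives a non-zero Laurent polynomial $P\in\overline{\mathbb Q}[z_1^{\pm1},\dots,z_d^{\pm1}]$ that vanishes on $Z$. If $P(z)$ and $P(\lambda^mz)$ are coprime, their common zero set has complex dimension at most $d-2$. It then meets the totally real submanifold $\TT^d$ in real dimension at most $d-2$.

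So if $m$ violates \eqref{eq:codim}, there are irreducible factors $P_1,P_2$ of $P$ such that $P_1(\lambda^mz)$ equals $P_2(z)$ up to a monomial factor. Choose two distinct exponent vectors $e_1,e_2$ of $P_1$, and let $\beta=\lambda^{e_1-e_2}$. Comparing ratios of coefficients places $\beta^m$ in a computable finite set of algebraic numbers. By minimality, $\beta$ is not a root of unity, so its logarithmic Weil height is positive. The height of $\beta^m$ is $m$ times that of $\beta$, which bounds $m$.
\end{proof}

We close with two examples. Consider the order-five rational LRS
\[
\cos n\theta+\cos n\theta'-1,\qquad e^{i\theta}=\tfrac{3+4i}{5},\quad e^{i\theta'}=\tfrac{5+12i}{13}.
\]
These two algebraic numbers are multiplicatively independent, by unique factorisation in $\ZZ[i]$. So the associated rotation of $\TT^2$ is minimal, and the sequence has finitely many zeros by the Skolem--Mahler--Lech theorem. The recurrent factors of its sign description thus form the language of a coding whose discontinuity set is the oval $\cos2\pi s+\cos2\pi t=1$. This is a connected analytic curve, so \eqref{eq:codim} holds. No non-trivial translation preserves it, so $H=\{0\}$. The language is therefore noise-robust, but has no model on a compact manifold or a compact semi-algebraic set. The same reasoning applies to the disc of the Introduction.

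A Sturmian language, on the other hand, has $d=1$ and $Z=\{0,\gamma\}$. The set $Z\cap TZ$ contains $\gamma$, so \eqref{eq:codim} fails, and the language has no noise-robust model on any space.

\end{document}
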